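# Optimal Control of Parameterized Maxwell's System: Sharp Worst-Case Convergence Rates for Reduced Basis Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reduced basis approximations of a control constrained optimal control problem for the parameterized stationary Maxwell system with Gauss's law. The admissible set is independent of the parameter. The data are $\gamma$-Hölder continuous in $p$ parameters and, apart from the desired control, separable. Antil and Quyen bounded the control error by $C\kappa_N^{\gamma/2}$, where $\kappa_N$ is the fill distance of the snapshot parameters. We prove the bound $C(1+M)^{-4/3}\kappa_N^{\gamma}$, uniformly in the mesh size, when $M\ge0$ suitable fixed fields are added to the snapshots. On a sufficiently fine training set, a greedy procedure then attains the control error $O(n^{-4/3-\gamma/p})$ in dimension $n$. With snapshots alone it attains $O(n^{-1/3-\gamma/p})$, both for the control and for the state in $H(\mathrm{curl})$. For $\gamma\le1$ and a parameter cube, the exponents $4/3+\gamma/p$ for the control and $1/3+\gamma/p$ for the state are optimal in the worst case over the data, among all reduced spaces compatible with the discrete Helmholtz decomposition.

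## 1. Introduction

When the material coefficients in an electromagnetic control problem depend on parameters, the problem has to be solved many times. Reduced basis methods replace the finite element space by a small space built from a few solutions, called snapshots. This paper asks how fast the resulting error decays with the dimension of that space. Pointwise control bounds make the question delicate, because the optimal control is then in general not differentiable in the parameter, even for analytic data.

Edge element methods for the control of the non-parameterized system are analyzed in [22], and certified reduced basis methods for elliptic control problems in [3, 18]. The work closest to ours is that of Antil and Quyen [2, Theorem 5.5], which follows a result of Ahmad Ali and Hinze [1] for elliptic equations. If all data are $\gamma$-Hölder continuous in $\mu\in\mathcal P\subset\mathbb R^p$, their estimate reads
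$$\|u_h^*(\mu)-u_N^*(\mu)\|_{L^2}\le C\kappa_N^{\gamma/2}.$$
Here $u_h^*$ and $u_N^*$ are the finite element and reduced optimal controls, and $\kappa_N$ is the fill distance of the $N$ snapshot parameters. If $\mathcal P$ has interior points, this gives at best $N^{-\gamma/(2p)}$. Stability of the reduced system and reproduction of the snapshots are assumed in [2], as is the density of the greedy sample.

General theory improves on this only in part. Variational discretization is quasi-optimal [12], and greedy algorithms inherit algebraic rates of Kolmogorov widths [6, 11]. However, Hölder continuity of the solution alone gives only the width bound $N^{-\gamma/p}$. The width estimates for holomorphic maps [9, 16] do not apply to the constrained solution map. Slow decay of widths in unconstrained evolution control problems is discussed in [15].

Our main results hold under Assumption 2.1, with constants independent of the mesh size.

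- Theorem 5.4 bounds the control error by $C(1+M)^{-4/3}\kappa_N^\gamma$ for any sample, once $M$ fixed fields are added. Stability and reproduction of the snapshots are proved rather than assumed.
- Theorem 5.5 gives rates for the greedy procedure on a sufficiently fine training set. In dimension $n$, the control error is $O(n^{-4/3-\gamma/p})$ with enrichment and $O(n^{-1/3-\gamma/p})$ without it. For observation on the whole domain, the second rate holds for the unmodified algorithm of [2].
- Theorem 6.2 gives worst-case lower bounds for $\gamma\le1$ on a parameter cube. They match the enriched rate for the control and the rate $n^{-1/3-\gamma/p}$ for the state in $H(\mathrm{curl})$. If the desired control is restricted to $d+2$ separable terms, $d\ge11$, they match up to $7/d$ in the exponent.

The passage from $\gamma/2$ to $\gamma$ is the classical stability of strongly monotone variational inequalities. The factor $(1+M)^{-4/3}$ arises because the control, which is the only source of nonsmoothness besides the data, is acted on by two compact solution operators. To exploit this we combine several known tools: multiplicativity of widths [19], operator-adapted spaces [17], Taylor expansions in the parameter [9, 16], and dual weighting of residuals [5]. Our results concern dimensions, and we do not estimate computational work.

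Section 2 states the problem and Section 3 collects the approximation tools. Section 4 describes the reduced basis method. Its convergence is proved in Section 5, and the lower bounds in Section 6.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with connected boundary, let $D\subset\Omega$ be measurable with indicator function $\chi$, and let $\mathcal P\subset\mathbb R^p$ be compact. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega)^3$. The electric field solves
$$\nabla\times(\sigma^{-1}(\mu)\nabla\times E)=\epsilon(\mu)u,\quad \nabla\cdot(\epsilon(\mu)E)=\rho(\mu)\quad\text{in }\Omega,\qquad E\times \vec n=0\quad\text{on }\partial\Omega .$$
The coefficients are measurable, with $0<\underline\epsilon\le\epsilon\le\overline\epsilon$ and $0<\underline\sigma\le\sigma\le\overline\sigma$. As in [2, (2.3)], Gauss's law is imposed on the control for all parameters. Given $\underline u,\overline u\in\mathbb R^3$, we set
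$$U_{ad}=\{u\in L^2:\ \nabla\cdot(\epsilon(\mu)u)=0\text{ for all }\mu\in\mathcal P,\ \ \underline u\le u\le\overline u\}$$
and assume that this set is nonempty. Parameter dependent admissible sets are treated in Remark 5.6. For $\alpha>0$ the cost is
$$J(u,E;\mu)=\tfrac12\|\sqrt{\epsilon(\mu)}\,\chi(E-E_d(\mu))\|^2+\tfrac\alpha2\|\sqrt{\epsilon(\mu)}\,(u-u_d(\mu))\|^2 .$$

On a quasi-uniform family of tetrahedral meshes, let $\mathcal E_h\subset H_0(\mathrm{curl};\Omega)$ be the lowest order Nédélec space and let $V_h\subset H_0^1(\Omega)$ be the piecewise linear space. Problem $(\mathbb P_h)$ is to minimize $J$ over $(u,E)\in U_{ad}\times\mathcal E_h$ subject to
$$(\sigma^{-1}\nabla\times E,\nabla\times\Phi)=(\epsilon u,\Phi),\qquad(\epsilon E,\nabla\phi)=-\rho(\phi)\qquad\forall(\Phi,\phi)\in\mathcal E_h\times V_h, \tag{2.1}$$
where $\rho$ is viewed as an element of $H^{-1}(\Omega)$. The control is not discretized [14].

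**Assumption 2.1.** There is a map $\Theta:\mathcal P\to\mathbb R^Q$ such that each of $\sigma^{-1}(\mu)$, $\epsilon(\mu)$, $\rho(\mu)$, $E_d(\mu)$ has the form $\sum_{q=1}^Q\Theta_q(\mu)w_q$. The fixed terms $w_q$ lie in $L^\infty(\Omega)$, $L^\infty(\Omega)$, $H^{-1}(\Omega)$ and $L^2(D)^3$, respectively. For some $L,\gamma>0$,
$$|\Theta(\mu)-\Theta(\mu')|+\|u_d(\mu)-u_d(\mu')\|\le L|\mu-\mu'|^\gamma\qquad\forall\mu,\mu'\in\mathcal P .$$

This differs from the hypotheses on the parameter dependence in [2] in two ways. First, $u_d$ need not be separable. Second, we include $\rho$, on which the optimal control in general depends. The condition on $\rho$ is automatic if $\rho$ is independent of $\mu$, or if $D=\Omega$ and $\nabla\cdot(\epsilon E_d)=\rho$, as is assumed on $D$ in [2].

Constants $C,c>0$ may depend on $\Omega$, the mesh regularity, $p$, $\operatorname{diam}\mathcal P$, $\alpha$, $\gamma$, $L$, $Q$, the coefficient bounds, and bounds for $\Theta$, $w_q$, $u_d$, $\underline u$, $\overline u$. They do not depend on $h$, on $\mu$, or on the reduced spaces. We write $a\simeq b$ for $ca\le b\le Ca$.

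## 3. Preliminaries

### 3.1. The discrete Helmholtz decomposition

Let $Y_h=\nabla V_h$, with the $L^2$ norm. Let $Z_h$ be its $L^2$-orthogonal complement in $\mathcal E_h$, with the norm $\|\nabla\times\cdot\,\|$.

**Definition 3.1.** A subset $K$ of a Hilbert space has *order* $s\ge0$ if for every integer $m\ge0$ there is a subspace $W$ with $\dim W\le m$ and $\sup_{x\in K}\operatorname{dist}(x,W)\le C(1+m)^{-s}$.

The set may depend on $h$, but the constant may not. For a bounded set it suffices to find, for each $m\ge1$, a space of dimension at most $Cm$ with error at most $Cm^{-s}$. Finite sums and unions preserve the order. A bounded subset of a $Q$-dimensional space has every order.

**Lemma 3.2.** *For every $m\ge0$, the embedding $\iota:Z_h\to L^2$ and its adjoint $\iota^*$ can be approximated by operators of rank at most $m$ with error at most $C(1+m)^{-1/3}$.*

*Proof.* We use two known facts.

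First, for $z\in H_0(\mathrm{curl};\Omega)$ there is $w\in H_0^1(\Omega)^3$ with $\nabla\times w=\nabla\times z$ and $\|w\|_{H^1}\le C\|\nabla\times z\|$ [10]. Since $\partial\Omega$ is connected, $z=w+\nabla\phi$ with $\phi\in H_0^1(\Omega)$.

Second, there are projections $\pi_h:L^2\to\mathcal E_h$, uniformly bounded in $L^2$, with $\pi_h\nabla H_0^1(\Omega)\subset Y_h$ [8].

For $z\in Z_h$ we obtain $z=\pi_hw+\pi_h\nabla\phi$, so $z$ is the $L^2$-orthogonal projection of $\pi_hw$ onto $Z_h$. Bounded subsets of $H^1(\Omega)^3$ have order $1/3$ in $L^2$, by extension and piecewise constant approximation on cubes. Hence the unit ball of $Z_h$ has order $1/3$ in $L^2$. Compose $\iota$ with the orthogonal projections onto the corresponding subspaces, and take adjoints for $\iota^*$. ∎

The case $m=0$ is the discrete Friedrichs inequality $\|z\|\le C\|\nabla\times z\|$ on $Z_h$.

### 3.2. Holomorphic operator families

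Let $\Gamma$ be the convex hull of $\Theta(\mathcal P)$, and let $\Gamma_r\subset\mathbb C^Q$ be its open $r$-neighborhood in the maximum norm. Replacing $\Theta(\mu)$ by $\theta$ defines the separable data for all $\theta\in\mathbb C^Q$. The bounds on $\sigma^{-1}$ and $\epsilon$ hold on $\Gamma$ by convexity. Fix $r>0$ such that on $\Gamma_{3r}$ their real parts are at least half their lower bounds.

**Lemma 3.3.** *Let $K$ have order $s$.*

*(i) If an operator $B$ has the approximation property of Lemma 3.2, then $BK$ has order $s+1/3$.*

*(ii) If $B(\theta)$ is a holomorphic family of operators with $\|B(\theta)\|\le C$ on $\Gamma_{3r}$, then $\bigcup_{\theta\in\Gamma_r}B(\theta)K$ has order $s$.*

*Proof.* Let $W_m$ be the spaces of Definition 3.1.

(i) Let $B_m$ be the approximation of rank at most $m$. Write $x=w+e$ with $w\in W_m$ and $\|e\|\le C(1+m)^{-s}$. The distance of $Bx$ from $BW_m+\operatorname{ran}B_m$ is at most $\|(B-B_m)e\|\le C(1+m)^{-s-1/3}$.

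(ii) We may assume $s>0$. Cover $\Gamma_r$ by finitely many polydiscs of radius $r$ centered in $\Gamma_r$. It suffices to treat one of them, with center $\theta_0$. By Cauchy's estimates,
$$B(\theta)=\sum_{\nu\in\mathbb N_0^Q}\Big(\frac{\theta-\theta_0}{2r}\Big)^\nu B_\nu,\qquad\|B_\nu\|\le C .$$
For $m\ge1$ put $m_\nu=\lfloor m2^{-|\nu|/(2s)}\rfloor$ and $W=\sum_\nu B_\nu W_{m_\nu}$. Then $\dim W\le Cm$. For $x\in K$ and $\theta$ in the polydisc,
$$\operatorname{dist}(B(\theta)x,W)\le C\sum_\nu2^{-|\nu|}(1+m_\nu)^{-s}\le Cm^{-s}\sum_\nu2^{-|\nu|/2}\le Cm^{-s}.\qquad∎$$

### 3.3. Variational inequalities

We say that $u\in U_{ad}$ solves the variational inequality for a map $G:L^2\to L^2$ if $(G(u),v-u)\ge0$ for all $v\in U_{ad}$. Let $u$ and $u'$ solve the inequalities for $G$ and $G'$, and let $G$ be strongly monotone with constant $c$. Testing each inequality with the other solution gives
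$$c\|u-u'\|^2\le(G(u)-G(u'),u-u')\le(G'(u')-G(u'),u-u').$$
Therefore
$$c\|u-u'\|\le\|G'(u')-G(u')\|. \tag{3.1}$$

## 4. Primal reduced basis approach

A *reduced pair* consists of subspaces $Z_N\subset Z_h$ and $Y_N=\nabla V_N\subset Y_h$. Problem $(\mathbb P_N)$ is $(\mathbb P_h)$ with $(\mathcal E_h,V_h)$ replaced by $(\mathcal E_N,V_N)$, where $\mathcal E_N=Z_N\oplus Y_N$. The spaces generated by [2, Algorithm 4.1] are of this form.

For fixed $\mu$ write
$$a(v,w)=(\sigma^{-1}\nabla\times v,\nabla\times w),\qquad\langle v,w\rangle=(\epsilon v,w).$$
Define $R_N:L^2\to Z_N$ by $a(R_Nv,w)=\langle v,w\rangle$ for all $w\in Z_N$. Let $\Pi_N$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $Y_N$. Both operators are uniformly bounded and self-adjoint for $\langle\cdot,\cdot\rangle$. Define $g\in Y_h$ by $\langle g,\nabla\phi\rangle=-\rho(\phi)$ for all $\phi\in V_h$. For any $u\in L^2$ set
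$$\begin{aligned}z_N&=R_Nu,& y_N&=\Pi_N(g-z_N),\qquad E_N=z_N+y_N,\\ \lambda_N&=\Pi_N\chi(E_N-E_d),\qquad& f_N&=R_N\big(\chi(E_N-E_d)-\lambda_N\big).\end{aligned} \tag{4.1}$$
The index $h$ denotes the same objects for the pair $(Z_h,Y_h)$. A star denotes their values at the optimal control of the respective problem.

**Theorem 4.1.** *For every reduced pair and every $u\in U_{ad}$, the field $E_N$ is the unique solution of the reduced state system. Problem $(\mathbb P_N)$ has a unique optimal control $u_N^*$. It is the solution of the variational inequality for*
$$G_N(\mu,u)=\epsilon\big(f_N+\alpha(u-u_d)\big),$$
*and this map is strongly monotone with constant $\alpha\underline\epsilon$. The same holds for $(\mathbb P_h)$.*

*Proof.* For $u\in U_{ad}$, both sides of the first equation in (2.1) vanish when $\Phi\in Y_N$. Testing with $Z_N$ determines the component $z_N$, and the second equation then determines $y_N$.

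The linear part of $u\mapsto E_N$ is $(I-\Pi_N)R_N$, whose adjoint for $\langle\cdot,\cdot\rangle$ is $R_N(I-\Pi_N)$. Hence $G_N$ is the $L^2$ gradient of $u\mapsto J(u,E_N;\mu)$. This functional is strongly convex with constant $\alpha\underline\epsilon$, and $U_{ad}$ is closed and convex. ∎

The adjoint state is $F_N=(I-\Pi_N)f_N$, and $f_N$ is its component in $Z_h$. The field $\lambda_N$ is the multiplier of Gauss's law. It need not vanish when $D\ne\Omega$.

We abbreviate
$$(x_1,x_2,x_3,x_4)(\mu,u)=(z_h,y_h,\lambda_h,f_h),\qquad(k_1,k_2,k_3,k_4)=(1,2,2,3).$$
The corresponding spaces are $X_1=X_4=Z_h$ and $X_2=X_3=Y_h$. The spaces $X_{i,N}$ and $X_i^M$ are formed in the same way from $(Z_N,Y_N)$ and from the pair $(Z^M,Y^M)$ below. Distances are taken in the norm of $X_i$. For an integer $M\ge0$ we always put
$$t=(1+M)^{-1/3}.$$

**Proposition 4.2.** *For every $M\ge0$ there are subspaces $Z^M\subset Z_h$ and $Y^M\subset Y_h$ with $\dim Z^M+\dim Y^M\le M$ such that*
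$$\operatorname{dist}\big(x_i(\mu,u)-x_i(\mu',u'),X_i^M\big)\le Ct^{k_i}\Big(\|u-u'\|+(1+\|u'\|)\,|\Theta(\mu)-\Theta(\mu')|\Big) \tag{4.2}$$
*for $i=1,\dots,4$, all $\mu,\mu'\in\mathcal P$ and all $u,u'\in L^2$. The spaces do not depend on $\alpha$, $u_d$, $\underline u$ or $\overline u$, and $C$ does not depend on $M$.*

*Proof.* Complexify all spaces. Let $A(\theta)$ and $B(\theta)$ represent the form $a$ on $Z_h$ and the form $\langle\cdot,\cdot\rangle$ on $Y_h$. They are linear in $\theta$ and uniformly coercive on $\Gamma_{3r}$, so their inverses are holomorphic and bounded there. With $P_Y$ the $L^2$-orthogonal projection onto $Y_h$, and with fixed bounded elements $g_q\in Y_h$, we have
$$R_h=A(\theta)^{-1}\iota^*\epsilon(\theta),\qquad\Pi_h=B(\theta)^{-1}P_Y\epsilon(\theta),\qquad g=B(\theta)^{-1}\sum_q\theta_qg_q .$$

Let $\theta$ range over $\Gamma_r$ and $u$ over the unit ball, and apply Lemmas 3.2 and 3.3 along (4.1). The set of fields $z_h$ has order $1/3$ in $Z_h$, hence order $2/3$ in $L^2$. The sets of fields $g$ and $\chi E_d$ have every order. Consequently the sets of fields $y_h$, $\chi(E_h-E_d)$ and $\lambda_h$ have order $2/3$ in the $L^2$ norm. The set of fields $f_h$ then has order $1$ in $Z_h$. Thus the set of values of $x_i$ has order $k_i/3$ in $X_i$.

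For each $i$ take an approximating complex subspace of dimension at most $\lfloor M/8\rfloor$. The real parts of its elements form a real space of dimension at most $M/4$, whose complexification contains it. Let $Z^M$ be the sum of these real spaces for $i=1,4$, and let $Y^M$ be the sum for $i=2,3$.

Let $P_i^\perp$ be the orthogonal projection onto the complement of $X_i^M$. Since $x_i$ is affine in $u$, for $\theta\in\Gamma_r$ we obtain
$$\|P_i^\perp(x_i(\theta,u)-x_i(\theta,u'))\|_{X_i}\le Ct^{k_i}\|u-u'\|,\qquad\|P_i^\perp x_i(\theta,u')\|_{X_i}\le Ct^{k_i}(1+\|u'\|).$$
By Cauchy's estimate, the second bound also holds for the first derivatives in $\theta$ on the convex set $\Gamma$. This gives (4.2). ∎

The residuals of (4.1) are represented by
$$\begin{aligned}r_1&=(R_h-R_N)u,& r_2&=(\Pi_h-\Pi_N)(g-z_N),\\ r_3&=(\Pi_h-\Pi_N)\chi(E_N-E_d),\qquad& r_4&=(R_h-R_N)\big(\chi(E_N-E_d)-\lambda_N\big).\end{aligned}$$
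Each $\|r_i\|_{X_i}$ is equivalent to the dual norm of the residual of the $i$th equation. We define the estimator
$$\Delta_N(\mu,u)=\sum_{i=1}^4t^{4-k_i}\|r_i\|_{X_i},\qquad\Delta_N(\mu)=\Delta_N(\mu,u_N^*(\mu)).$$
It does not involve the solution of $(\mathbb P_h)$. The snapshots at $\mu$ are the fields $x_i^*(\mu)=x_i(\mu,u_h^*(\mu))$.

**Algorithm 4.3 (greedy procedure).** Fix $M\ge0$, $c_*\in(0,1)$, a training set $\mathcal S\subset\mathcal P$ and $\mu^1\in\mathcal S$. Start from $(Z_0,Y_0)=(Z^M,Y^M)$. For $N=1,2,\dots$:

1. Set $Z_N=Z_{N-1}+\operatorname{span}\{z_h^*(\mu^N),f_h^*(\mu^N)\}$ and $Y_N=Y_{N-1}+\operatorname{span}\{y_h^*(\mu^N),\lambda_h^*(\mu^N)\}$.
2. Choose $\mu^{N+1}\in\mathcal S$ with $\Delta_N(\mu^{N+1})\ge c_*\sup_{\mathcal S}\Delta_N$.

Then $\dim\mathcal E_N\le M+4N$. The estimates below remain valid if further vectors are added in step 1.

**Remark 4.4.** Let $M=0$, $D=\Omega$ and $\nabla\cdot(\epsilon E_d)=\rho$. Then $\Pi_hE_d=g$, so $\lambda_h=\lambda_N=0$ and $r_3=-r_2$. The state residual of [2] equals $a(r_1,\cdot)$ on $Z_h$ and vanishes on $Y_h$. The adjoint residual of [2] equals $a(r_4,\cdot)$ on $Z_h$ and $\langle r_3,\cdot\rangle$ on $Y_h$. The absolute estimator of [2, Section 6] is therefore equivalent to $\Delta_N$. With that estimator, [2, Algorithm 4.1] is an instance of Algorithm 4.3 in which the extra vector $\Pi_hf_h^*$ is added at each step.

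## 5. Convergence of the reduced basis method

Throughout this section the reduced pair contains $(Z^M,Y^M)$. For $M=0$ this is no restriction. We compare the estimator with the weighted best approximation error
$$\beta_N(\mu,u)=\sum_{i=1}^4t^{4-k_i}\operatorname{dist}(x_i(\mu,u),X_{i,N}),\qquad\beta_N(\mu)=\beta_N(\mu,u_h^*(\mu)).$$
Three lemmas prepare the main theorems.

**Lemma 5.1.** *For all $\mu,\mu'\in\mathcal P$ we have $\|u_h^*(\mu)-u_h^*(\mu')\|\le C|\mu-\mu'|^\gamma$. Moreover, for every $M\ge0$,*
$$\operatorname{dist}\big(x_i^*(\mu)-x_i^*(\mu'),X_i^M\big)\le Ct^{k_i}|\mu-\mu'|^\gamma. \tag{5.1}$$

*Proof.* The set $U_{ad}$ is bounded. Assumption 2.1 and (4.2) with $M=0$ therefore give $\|G_h(\mu,u)-G_h(\mu',u)\|\le C|\mu-\mu'|^\gamma$ for $u\in U_{ad}$. The first claim follows from (3.1), and the second then follows from (4.2). ∎

**Lemma 5.2.** *Fix $\mu\in\mathcal P$ and $u\in L^2$. Let $e_E=E_h-E_N$ and $e_f=f_h-f_N$, with all fields evaluated at $u$. Then*
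$$\|e_f\|+t^2\|e_E\|+t^3\|\nabla\times e_E\|\le C\Delta_N(\mu,u),\qquad\Delta_N(\mu,u)\simeq\beta_N(\mu,u).$$

*Proof.* Put $P=I-\Pi_h$, $e_\lambda=\lambda_h-\lambda_N$ and $\eta_i=\|r_i\|_{X_i}$. Subtracting the two versions of (4.1) gives
$$e_E=Pr_1+r_2,\qquad e_\lambda=\Pi_h\chi e_E+r_3,\qquad e_f=R_h(P\chi e_E-r_3)+r_4. \tag{5.2}$$
The linear parts $x_i^0(v)=x_i(\mu,v)-x_i(\mu,0)$ are
$$x_1^0(v)=R_hv,\quad x_2^0(v)=-\Pi_hR_hv,\quad x_3^0(v)=\Pi_h\chi PR_hv,\quad x_4^0(v)=R_hP\chi PR_hv .$$
By (4.2),
$$\operatorname{dist}(x_i^0(v),X_{i,N})\le Ct^{k_i}\|v\|\qquad\forall v\in L^2. \tag{5.3}$$
The fields $r_1,r_4\in Z_h$ are $a$-orthogonal to $Z_N$. The fields $r_2,r_3\in Y_h$ are $\langle\cdot,\cdot\rangle$-orthogonal to $Y_N$.

Since $\langle r_1,v\rangle=a(r_1,x_1^0(v))$, orthogonality and (5.3) give $\|r_1\|\le Ct\eta_1$. Hence
$$\|\nabla\times e_E\|=\eta_1,\qquad\|e_E\|\le C(t\eta_1+\eta_2),\qquad\|e_\lambda\|\le C(t\eta_1+\eta_2+\eta_3). \tag{5.4}$$
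By (5.2) and the self-adjointness of $R_h$, $\Pi_h$ and $\chi$,
$$\begin{aligned}\langle e_f,v\rangle&=\langle r_1,P\chi PR_hv\rangle+\langle r_2,\chi PR_hv\rangle-\langle r_3,R_hv\rangle+\langle r_4,v\rangle\\&=a(r_1,x_4^0(v))+\langle r_2,x_3^0(v)\rangle+\langle r_3,x_2^0(v)\rangle+a(r_4,x_1^0(v)).\end{aligned}$$
Since $k_{5-i}=4-k_i$, orthogonality and (5.3) give $\|e_f\|\le C\Delta_N(\mu,u)$. Together with (5.4), this proves the first claim.

Let $\hat r_i$ be $x_i$ minus its projection onto $X_{i,N}$, taken with respect to $a$ for $i=1,4$ and with respect to $\langle\cdot,\cdot\rangle$ for $i=2,3$. Then $\|\hat r_i\|_{X_i}\simeq\operatorname{dist}(x_i,X_{i,N})$. We have $\hat r_1=r_1$ and
$$\hat r_2-r_2=-(\Pi_h-\Pi_N)r_1,\quad\hat r_3-r_3=(\Pi_h-\Pi_N)\chi e_E,\quad\hat r_4-r_4=(R_h-R_N)(\chi e_E-e_\lambda).$$
By (5.3), $\|(R_h-R_N)v\|_{Z_h}\le Ct\|v\|$. Combining this with $\|r_1\|\le Ct\eta_1$ and (5.4), we find
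$$t^{4-k_i}\|\hat r_i-r_i\|_{X_i}\le C\sum_{j<i}t^{4-k_j}\eta_j .$$
This gives $\beta_N(\mu,u)\le C\Delta_N(\mu,u)$ directly, and the converse by induction on $i$. ∎

We measure the error of the optimal solutions by
$$\operatorname{err}_N(\mu)=\|u_h^*-u_N^*\|+\|f_h^*-f_N^*\|+t^2\|E_h^*-E_N^*\|+t^3\|\nabla\times(E_h^*-E_N^*)\| .$$

**Lemma 5.3.** *For all $\mu\in\mathcal P$ we have $\operatorname{err}_N(\mu)\le C\Delta_N(\mu)$ and $\Delta_N(\mu)\simeq\beta_N(\mu)$.*

*Proof.* We have $G_h-G_N=\epsilon e_f$, and both maps are strongly monotone. Applying (3.1) in both directions, and then Lemma 5.2, gives
$$\|u_h^*-u_N^*\|\le C\min\{\Delta_N(\mu),\beta_N(\mu)\}.$$
By (5.3), $|\beta_N(\mu,u_N^*)-\beta_N(\mu)|\le C\|u_h^*-u_N^*\|$. Since $\beta_N(\mu,u_N^*)\simeq\Delta_N(\mu)$, the equivalence follows.

For the remaining terms of $\operatorname{err}_N$, insert $E_h$ and $f_h$ evaluated at $u_N^*$. These differ from $E_h^*$ and $f_h^*$ by at most $C\|u_h^*-u_N^*\|$ in $H(\mathrm{curl})$. Their differences from $E_N^*$ and $f_N^*$ are bounded by Lemma 5.2. ∎

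The first main theorem holds for an arbitrary sample.

**Theorem 5.4.** *Let Assumption 2.1 hold and let $M\ge0$. Suppose that the reduced pair contains $(Z^M,Y^M)$ and the snapshots at the points of a finite set $\mathcal P_N\subset\mathcal P$. Then*
$$\operatorname{err}_N(\mu)\le C(1+M)^{-4/3}\operatorname{dist}(\mu,\mathcal P_N)^\gamma\qquad\forall\mu\in\mathcal P .$$
*In particular, with $\kappa_N=\sup_{\mu\in\mathcal P}\operatorname{dist}(\mu,\mathcal P_N)$,*
$$\|u_h^*(\mu)-u_N^*(\mu)\|\le C(1+M)^{-4/3}\kappa_N^\gamma,\qquad\|E_h^*(\mu)-E_N^*(\mu)\|_{H(\mathrm{curl})}\le C(1+M)^{-1/3}\kappa_N^\gamma .$$

*Proof.* The distance to a subspace is a seminorm, so (5.1) gives
$$|\beta_N(\mu)-\beta_N(\mu')|\le Ct^4|\mu-\mu'|^\gamma. \tag{5.5}$$
Moreover, $\beta_N$ vanishes on $\mathcal P_N$. Now apply Lemma 5.3. ∎

The second main theorem requires no density of the selected parameters. Its constants also depend on $c_*$.

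**Theorem 5.5.** *Let Assumption 2.1 hold, let the reduced pairs be generated by Algorithm 4.3, and put $\kappa_{\mathcal S}=\sup_{\mu\in\mathcal P}\operatorname{dist}(\mu,\mathcal S)$. For every $N\ge1$ the following hold.*

*(i) For every $M\ge0$,*
$$\sup_{\mathcal P}\operatorname{err}_N\le C(1+M)^{-4/3}\big(N^{-\gamma/p}+\kappa_{\mathcal S}^\gamma\big).$$
*In particular, if $M=N$ and $\kappa_{\mathcal S}\le N^{-1/p}$, then $\dim\mathcal E_N\le5N$ and*
$$\sup_{\mathcal P}\|u_h^*-u_N^*\|\le CN^{-4/3-\gamma/p},\qquad\sup_{\mathcal P}\|E_h^*-E_N^*\|_{H(\mathrm{curl})}\le CN^{-1/3-\gamma/p}.$$

*(ii) For $M=0$,*
$$\sup_{\mathcal P}\Big(\|u_h^*-u_N^*\|+\|E_h^*-E_N^*\|_{H(\mathrm{curl})}\Big)\le C\big(N^{-1/3-\gamma/p}+\kappa_{\mathcal S}^\gamma\big).$$

*Proof.* By Lemma 5.3 and (5.5), it suffices to bound $\tau=\sup_{\mathcal S}\beta_N$. We may assume $N\ge2$ and $\tau>0$. The function $\beta_l$ is nonincreasing in $l$. The selection rule and Lemma 5.3 therefore give
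$$\beta_l(\mu^{l+1})\ge c\tau\qquad(1\le l\le N). \tag{5.6}$$
Partition $\mathcal P$ into at most $N/2$ sets of diameter at most $CN^{-1/p}$. At most $N/2$ of the points $\mu^1,\dots,\mu^{N+1}$ are the first to enter their set. Hence there is $I\subset\{1,\dots,N\}$ with $|I|\ge N/2$ such that for each $l\in I$ some $l'\le l$ satisfies
$$|\mu^{l+1}-\mu^{l'}|\le CN^{-1/p}.$$

(i) Take any $l\in I$. Since $\beta_l(\mu^{l'})=0$, (5.5) and (5.6) give $\tau\le Ct^4N^{-\gamma/p}$.

(ii) Now $t=1$. Work in the Hilbert space $X=\prod_iX_i$, and write $x^*=(x_i^*)_i$ and $X_{(l)}=\prod_iX_{i,l}$. Let $q_l$ be the normalized component of $x^*(\mu^{l+1})$ orthogonal to $X_{(l)}$. Since $q_l\in X_{(l+1)}$ and these spaces are nested, the $q_l$ are orthonormal.

Estimate (5.1) holds for every enrichment level, whether or not the algorithm uses it. Hence the set
$$K=\Big\{\frac{x^*(\mu)-x^*(\mu')}{|\mu-\mu'|^\gamma}:\mu\ne\mu'\Big\}$$
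has order $1/3$ in $X$. For $l\in I$ we have $x^*(\mu^{l'})\in X_{(l)}$, so (5.6) gives
$$c\tau\le\big(x^*(\mu^{l+1})-x^*(\mu^{l'}),q_l\big)_X\le CN^{-\gamma/p}\sup_{x\in K}(x,q_l)_X. \tag{5.7}$$

Choose nested spaces $W_j\subset X$ with $\dim W_j\le2^{j+1}$ and $\operatorname{dist}(x,W_j)\le C2^{-j/3}$ for $x\in K$. Let $P_j$ be the orthogonal projections onto them, let $P_{-1}=0$, and let $2^{j_0}\le N<2^{j_0+1}$. Writing $x=\sum_{j=0}^{j_0}(P_j-P_{j-1})x+(x-P_{j_0}x)$ gives
$$\sup_{x\in K}(x,q_l)_X\le C\sum_{j=0}^{j_0}2^{-j/3}\|P_jq_l\|_X+CN^{-1/3}.$$
By Bessel's inequality, $\sum_l\|P_jq_l\|_X^2\le2^{j+1}$. The mean of $\|P_jq_l\|_X$ over $l\in I$ is thus at most $C(2^j/N)^{1/2}$. Averaging (5.7) over $I$ yields
$$\tau\le CN^{-\gamma/p}\Big(N^{-1/2}\sum_{j=0}^{j_0}2^{j/6}+N^{-1/3}\Big)\le CN^{-1/3-\gamma/p}.\qquad∎$$

**Remark 5.6.** Suppose that $\nabla\cdot(\epsilon(\mu)u)=0$ is imposed only at the current parameter, giving sets $U_{ad}(\mu)$. Assume that $\underline u\le0\le\overline u$ and that $\epsilon$ is $\gamma^\epsilon$-Hölder continuous into $L^\infty$. Then Theorems 5.4 and 5.5 hold with $\min\{\gamma,\gamma^\epsilon/2\}$ in place of $\gamma$.

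Only Lemma 5.1 needs to be changed. Let $\omega=\epsilon(\mu)/\epsilon(\mu')$. The map $u\mapsto\omega u/\|\omega\|_{L^\infty}$ sends $U_{ad}(\mu)$ into $U_{ad}(\mu')$ and moves each control by at most $C\|\epsilon(\mu)-\epsilon(\mu')\|_{L^\infty}$. Test each variational inequality with the transported solution of the other. For $e=u_h^*(\mu)-u_h^*(\mu')$, the argument for (3.1) then gives $\|e\|^2\le C|\mu-\mu'|^\gamma\|e\|+C|\mu-\mu'|^{\gamma^\epsilon}$, which proves the claim.

## 6. Optimality of the convergence rates

We first show that taking positive parts can turn a matrix of low rank into one that is far from all matrices of moderate rank. This is a discrete form of an idea used for ridge functions in [4, 20]. For an $m'\times m$ matrix $A$, let $A_+$ be its entrywise positive part and put $|A|^2=(m'm)^{-1}\sum_{j,k}|A_{jk}|^2$. In this section, constants may also depend on $d$.

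**Lemma 6.1.** *For every $n\ge1$ there are an $m'\times m$ matrix $A$ with entries in $[-1,1]$ and a number $\omega>0$ such that $|A_+-B|\ge\omega$ whenever $\operatorname{rank}B\le n+1$. One can arrange either of the following.*

*(a) $m'=m\simeq n$ and $\omega\simeq1$.*

*(b) For a given integer $d\ge1$, we have $m'\simeq n$, $m\simeq n^{1+2/d}$ and $\omega\simeq n^{-4/d}$. Moreover, $A$ is a sum of $d+1$ rank one matrices whose factors have entries in $[-1,1]$.*

*Proof.* (a) Let $A$ be a Hadamard matrix whose order $m$ is a power of two in $[2n+4,4n+8)$. All its singular values equal $\sqrt m$, and $2A_+-A$ has rank one. Thus $2(A_+-B)$ differs from $A$ by a matrix of rank at most $m/2$. The Eckart–Young theorem gives $4|A_+-B|^2\ge1/2$.

(b) Let $\nu=\lceil(2n+2)^{1/d}\rceil$ and $K=d\nu^2$. For $\xi,\zeta\in\{0,\dots,\nu-1\}^d$ and $b\in\{-1,\dots,K\}$ put
$$A_{\xi,(\zeta,b)}=\frac{\zeta\cdot\xi-b}K=\sum_{q=1}^d\frac{\xi_q}\nu\cdot\frac{\nu\zeta_q}K-\frac bK .$$
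Then $m'=\nu^d$ and $m=(K+2)m'$. Since $0\le\zeta\cdot\xi\le K-1$, the entries lie in $[-1,1]$.

For integers $j$, the expression $(j-b+1)_+-2(j-b)_++(j-b-1)_+$ equals $1$ if $j=b$ and $0$ otherwise. Take $j=\zeta\cdot\xi$, multiply by $e^{2\pi\mathrm ib/\nu}$, and sum over $0\le b\le K-1$. This shows that the Fourier matrix $\mathcal F=(e^{2\pi\mathrm i\zeta\cdot\xi/\nu})$ equals $A_+\Lambda$ for a matrix $\Lambda$ whose columns have disjoint supports. Each column has at most $K+2$ nonzero entries, each of modulus at most $4K$.

All singular values of $\mathcal F$ equal $\sqrt{m'}$, and $\operatorname{rank}(B\Lambda)\le m'/2$. In the Frobenius norm we therefore have
$$\tfrac12m'^2\le\|\mathcal F-B\Lambda\|_F^2\le16K^2(K+2)\,m'm\,|A_+-B|^2 .$$
Hence $|A_+-B|\ge cK^{-2}$, and $K\simeq n^{2/d}$. ∎

**Theorem 6.2.** *Let $\mathcal P=[0,1]^p$ and $0<\gamma\le1$. Let either (a) $\eta=0$, or (b) $\eta=7/d$ with an integer $d\ge11$. Take*
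$$D=\Omega,\quad\sigma=1,\quad\rho=0,\quad E_d=0,\quad\alpha=1,\quad\overline u=-\underline u=(1,1,1).$$
*For every sufficiently large $n$ there are $\epsilon$ and $u_d$, satisfying Assumption 2.1 with bounds independent of $n$, and $h_0>0$ with the following property. For $h\le h_0$, every reduced pair with $\dim Z_N\le n$ satisfies*
$$\sup_{\mathcal P}\|u_h^*-u_N^*\|\ge cn^{-4/3-\gamma/p-\eta},\qquad\sup_{\mathcal P}\|\nabla\times(E_h^*-E_N^*)\|\ge cn^{-1/3-\gamma/p-\eta}.$$
*In case (b), $u_d$ is separable with $d+2$ terms. These terms, and the $\gamma$-Hölder norms of their coefficients, are bounded independently of $n$.*

*Proof.* Take $A$, $m'$, $m$ and $\omega$ from the corresponding case of Lemma 6.1.

*Step 1: local fields.* On the unit ball define
$$\psi(x)=\big(\tfrac14-\max\{|x_1|,|x_2|\}\big)_+\mathbf 1_{\{|x_3|<1/4\}},\qquad w=\nabla\times(0,0,\psi).$$
The field $w$ is divergence free and supported in $\{|x|<1/2\}$. Its only values are $0$, $(\pm1,0,0)$ and $(0,\pm1,0)$.

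Choose a smooth function $\varphi$, compactly supported in the unit ball, that equals $-(x_1^2+x_2^2)/2$ for $|x|\le2/3$. Put $\Phi=\nabla\times(0,0,\varphi)$ and $s=\Delta^2\Phi$. For $|x|\le 2/3$ we have $\Phi=(-x_2,x_1,0)$. Hence $s$ is divergence free and compactly supported in the shell $S=\{1/2<|x|<1\}$, and
$$c_0:=\int w\cdot\Phi=2\int\psi>0 .$$

Fix a cube $\Omega'\Subset\Omega$ and place in it $m$ balls of radius $\ell\simeq m^{-1/3}$ with disjoint closures. Let $\psi_k,w_k,\Phi_k,s_k,S_k$ be the translated and dilated copies, with unchanged amplitudes. Then $w_k=\ell\,\nabla\times(0,0,\psi_k)$ and $s_k=\ell^4\Delta^2\Phi_k$.

Let $R$ be the continuous counterpart of $R_h$ for $\epsilon=\sigma=1$, with $Z_h$ replaced by the divergence free fields in $H_0(\mathrm{curl};\Omega)$. For divergence free $v$ we have $-\Delta Rv=v$ in $\Omega$. Testing the defining equations with their solutions and integrating by parts shows, for $\epsilon=1$, that
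$$\|\nabla\times Rv\|+\|\nabla\times R_Nv\|\le C\ell\max_k|c_k|\qquad\text{if }v=\sum_kc_kw_k. \tag{6.1}$$

*Step 2: the data.* Choose $\mu_1,\dots,\mu_{m'}\in\mathcal P$ with mutual distances at least $2\varsigma$, where $\varsigma\simeq n^{-1/p}$ and $\varsigma\le1$. Put $\delta=\varsigma^\gamma$, $b_j(\mu)=(1-|\mu-\mu_j|/\varsigma)_+$ and $u_0=\sum_kw_k$. Define
$$\epsilon(\mu)=1+\min_j|\mu-\mu_j|\,\mathbf 1_{\bigcup_kS_k},\qquad u_d(\mu)=u_0+R^2u_0-\delta\sum_{j,k}b_j(\mu)A_{jk}w_k .$$
At most one $b_j$ is nonzero at any point, and the functions $\delta b_j$ are uniformly $\gamma$-Hölder continuous. So Assumption 2.1 holds with uniform bounds. In case (b), the rank one decomposition of $A$ gives the stated expansion of $u_d$.

Let $H_k$ be the space of divergence free fields on $S_k$ with zero normal trace. The function $\min_j|\mu-\mu_j|$ is not constant. Hence a field $u$ is admissible exactly when it is divergence free, obeys the bounds, and satisfies $u|_{S_k}\in H_k$ for all $k$. In particular, an admissible control may be replaced on $S_k$ by any element of $H_k$ that obeys the bounds.

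At the parameters $\mu_j$ we have $\epsilon=1$, and (4.1) reduces to $E_N=R_Nu$ and $f_N=R_N^2u$.

*Step 3: the exact controls.* Let $u_j$ minimize $\|Ru\|^2+\|u-u_d(\mu_j)\|^2$ over $U_{ad}$. The pointwise projection of $v_j=u_0-\delta\sum_kA_{jk}w_k$ onto the box is
$$\hat u_j=u_0-\delta\sum_k(A_{jk})_+w_k,$$
and this field is admissible. Thus $\hat u_j$ solves the variational inequality for $u\mapsto u-v_j$, while $u_j$ solves it for $u\mapsto R^2(u-u_0)+u-v_j$. By (3.1) and (6.1),
$$\|u_j-\hat u_j\|\le\|R^2(\hat u_j-u_0)\|\le C\delta\ell. \tag{6.2}$$

Put $U_{jk}=\ell^{-3}(u_j-u_0,\Phi_k)$. The $\Phi_k$ have disjoint supports, $\|\Phi_k\|\le C\ell^{3/2}$, and $m\ell^3\simeq1$. So (6.2) gives $|U+c_0\delta A_+|\le C\delta\ell$. Moreover, $\ell/\omega\to0$ as $n\to\infty$; in case (b) this uses $d\ge11$. For large $n$ we conclude that
$$|U-B|\ge c\delta\omega\qquad\text{whenever }\operatorname{rank}B\le n+1. \tag{6.3}$$

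*Step 4: the state.* The matrix
$$B_{jk}=\ell^{-3}\big[(\nabla\times E_N^*(\mu_j),\nabla\times\Phi_k)-(u_0,\Phi_k)\big]$$
has rank at most $n+1$. We have $(u_j,\Phi_k)=(\nabla\times Ru_j,\nabla\times\Phi_k)$ and $\|\nabla\times\Phi_k\|\le C\ell^{1/2}$. Hence (6.3) yields
$$\max_j\|\nabla\times(Ru_j-E_N^*(\mu_j))\|\ge c\delta\omega\ell. \tag{6.4}$$

*Step 5: the control.* Let $P_k$ be the orthogonal projection of $L^2(S_k)^3$ onto $H_k$. The reference shell $S$ is smooth and simply connected. Its projection $P$ is therefore bounded on $H^2(S)^3$ and satisfies $\|Pv\|_{L^2(S)}\le C\|\nabla\times v\|_{L^2(S)}$; see [21, Chapter I] and [13, Chapter I]. Scaling and the embedding $H^2\subset L^\infty$ give
$$\begin{aligned}\|P_kv\|_{L^\infty(S_k)}&\le C\big(\|v\|_{L^\infty(\Omega')}+\ell^{1/2}|v|_{H^2(\Omega')}\big)\le C\|v\|_{H^2(\Omega')},\\ \|P_kv\|_{L^2(S_k)}&\le C\ell\|\nabla\times v\|.\end{aligned} \tag{6.5}$$

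Put $F_j=R^2(u_j-u_0)$. By Step 2, $u_j|_{S_k}$ is the projection of $-F_j$ onto the set of elements of $H_k$ that obey the bounds. Interior regularity for $-\Delta F_j=R(u_j-u_0)$ gives $\|F_j\|_{H^2(\Omega')}\le C\|u_j-u_0\|\le C\delta$. By (6.5), $|P_kF_j|\le1/2$ for large $n$. Hence, on $S_k$,
$$u_j=-P_kF_j,\qquad|u_j|\le\tfrac12,\qquad F_j+u_j\perp H_k. \tag{6.6}$$

Let $e_j=u_N^*(\mu_j)-u_j$ and $q_j=f_N^*(\mu_j)-R^2u_j$. We claim that
$$\max_j\|e_j\|\ge c\delta\omega\ell^4. \tag{6.7}$$
This is clear if $\max_j\|e_j\|>\ell$. Otherwise $u_j$ and $u_N^*(\mu_j)$ are both within $C\ell$ of $\hat u_j$, and (6.1) gives $\|\nabla\times q_j\|\le C\ell$.

On $S_k$ the reduced gradient $G_N(\mu_j,u_N^*)$ equals $q_j+e_j+(F_j+u_j)$. Test the reduced variational inequality with the control that equals $u_j\pm c_1s_k$ on $S_k$ and $u_N^*(\mu_j)$ elsewhere, where $c_1=1/(2\|s\|_{L^\infty})$. This control is admissible by (6.6), and the orthogonality in (6.6) leaves
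$$(q_j+e_j,\,-e_j\pm c_1s_k)_{L^2(S_k)}\ge0 .$$
Since $e_j|_{S_k}\in H_k$, the second estimate in (6.5) gives
$$c_1|(q_j+e_j,s_k)|\le\|P_kq_j\|_{L^2(S_k)}\|e_j\|_{L^2(S_k)}\le C\ell^2\|e_j\|_{L^2(S_k)} .$$
As $\|s_k\|\le C\ell^{3/2}$, it follows that $|(q_j,s_k)|\le C\ell^{3/2}\|e_j\|_{L^2(S_k)}$.

Since $\Delta^2F_j=u_j-u_0$, we have $U_{jk}=\ell^{-7}(F_j,s_k)$. The matrix $B_{jk}=\ell^{-7}(f_N^*(\mu_j)-R^2u_0,s_k)$ has rank at most $n+1$, and $B_{jk}-U_{jk}=\ell^{-7}(q_j,s_k)$. Consequently $|B-U|\le C\ell^{-4}\max_j\|e_j\|$, and (6.3) proves (6.7).

*Step 6: conclusion.* For $\epsilon=\sigma=1$, the field $R_hv$ is the mixed edge element approximation of $Rv$. It converges to $Rv$ in $H(\mathrm{curl})$ for every $v\in L^2$ [7]. By (3.1), $u_h^*(\mu_j)\to u_j$ in $L^2$, and hence $E_h^*(\mu_j)\to Ru_j$ in $H(\mathrm{curl})$. These limits do not involve the reduced pair. For $h\le h_0$, (6.4) and (6.7) therefore hold for the finite element solutions, with $c$ halved.

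In case (a),
$$\delta\omega\ell^4\simeq n^{-4/3-\gamma/p},\qquad\delta\omega\ell\simeq n^{-1/3-\gamma/p}.$$
In case (b) these quantities acquire the factors $n^{-20/(3d)}$ and $n^{-14/(3d)}$, both of which are at least $n^{-7/d}$. ∎

Case (a) shows that the rates of Theorem 5.5(i) with $M=N$ are optimal in the worst case over the data allowed by Assumption 2.1. The same holds for the state rate of Theorem 5.5(ii). Case (b) shows that even for fully separable data, as in [2], no larger exponent holds for every number of terms with constants depending only on that number and on the data bounds. The examples depend on $n$ and use the parameter independent admissible set of Section 2. We do not determine the exact exponent for a prescribed number of terms, nor the exact control rate of the greedy procedure without enrichment.
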